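# Exact Covariance for Few-Step Flow Matching at Dimension-Free Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An Euler step in flow matching (FM) loses covariance. Li et al. proved that an inference-time correction reduces this loss, but their theorem is local and asymptotic, and it leaves an anisotropic error of the original order. We remove the error. For one step, a random polynomial in the conditional covariance restores the entire deficit at any step size, using $3/2$ matrix–vector products on average. In the setting of Li et al., it cancels both of their leading error terms with an average of $3/2$ additional evaluations over the whole trajectory. Our main result concerns the final sample. For nondegenerate data with a one-sided Lipschitz velocity, we construct a sampler whose output has exactly the mean and covariance of the data, has sub-Gaussian tails, and lies within Wasserstein distance $\varepsilon\sqrt D$ of the data law. It uses $O(\varepsilon^{-4})$ evaluations of the population velocity on average, independently of the dimension $D$. Third moments can be matched at the same cost. Matching fourth moments requires $\Omega(\log D)$ evaluations, even for Gaussian data.

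## 1 Introduction

Flow matching generates data by integrating a velocity field from Gaussian noise [2, 3]. Its cost is measured by the number of field evaluations, so samplers take long steps. Li et al. [1] observed that an Euler step replaces the next state by its conditional mean and thereby discards covariance. Their Self-Aligned Drift (SADrift) recovers part of the loss using velocity history and isotropic noise. Their main theorem identifies a remaining local error of order $h^2$ for a step of length $h$.

Other corrections use more information about the conditional covariance. Analytic-DPM optimizes a scalar variance [4], and covariance-aware sampling adds structured noise [5]. The closest method to our one-step correction is the Lanczos sampler [6], also used for FM in [7]. It approximates full-covariance noise to error $O(3^{-m})$ with $m$ products when steps are small. These corrections act on individual transitions. Methods that use the moments of the data itself obtain them from samples or take them as inputs [8–10].

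Guarantees for the whole output law have a cost that grows with dimension. Under minimal assumptions, accuracy in total variation takes $\widetilde\Theta(\sqrt D)$ score evaluations [11, 12]. For Gaussian data, logarithmically many suffice [13, 14], and this is optimal among oblivious score-span algorithms [14]. We ask which moments of the data can be reproduced *exactly* with a number of evaluations that does not depend on $D$.

We make three contributions. First, we restore the one-step covariance deficit exactly and eliminate the leading terms of [1, Theorem 3.2] (Proposition 3.2 and Corollary 3.3). Second, we make the mean and covariance of the final sample exact for every number of Euler steps, at dimension-free cost and under weaker regularity than in [1] (Theorem 3.6). Third, we show that three is the largest degree up to which all moments can be matched at such a cost (Theorem 3.7).

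## 2 Preliminaries

We recall linear FM and the error formulas for SADrift, and then state our assumption.

### 2.1 Flow matching and the covariance deficit

Let $X\in\mathbb R^D$ be a data sample with mean $\mu$ and covariance $\Sigma$, and let $\epsilon\sim\mathcal N(0,I)$ be independent of it. Put $x_t=(1-t)\epsilon+tX$, with law $p_t$, and $u=X-\epsilon$. Define

$$v(x,t)=\mathbb E[u\mid x_t=x],\qquad C(x,t)=\operatorname{Cov}(u\mid x_t=x),\qquad J=\nabla_xv .$$

Then $v(0,0)=\mu$ and $C(x,0)=\Sigma$. For $t<1$, Gaussian conditioning gives [1, Eqs. (6), (22)]

$$tC=I+(1-t)J,\qquad -\nabla^2\log p_t=\frac{I-tJ}{1-t}.\tag{1}$$

In particular, $J$ is symmetric and $J\succeq-I/(1-t)$. Since $x_{t+h}=x_t+hu$, the covariance of the Euler proposal $x_t+hv(x_t,t)$ is too small by $h^2\,\mathbb E\,C(x_t,t)$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $W_2(Y,Z)$ for the Wasserstein distance between the laws of $Y$ and $Z$. A centered vector $Y$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\theta^\top Y}\le e^{s\|\theta\|^2/2}$ for all $\theta$.

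### 2.2 The local error of self-aligned drift

Consider a grid with steps $h_i\le h$. Let $x_i$ be the numerical state, let $x_i^+$ be its image under one step of the exact ODE flow, and put $C_i=C(x_i,t_i)$. For a smooth, globally Lipschitz population field, [1, Theorem 3.2] states that SADrift satisfies

$$\mathbb E\varphi(x_i^+)-\mathbb E\varphi(x_{i+1})=\tfrac12h_i^2(1-\alpha_i)\,\mathbb E[(C_i-\hat c_iI):\nabla^2\varphi(x_i)]+O(h^3),\tag{2}$$

$$\operatorname{Cov}(x_i^+)-\operatorname{Cov}(x_{i+1})=h_i^2(1-\alpha_i)\,\mathbb E[C_i-\hat c_iI]+O(h^3).\tag{3}$$

Here $\varphi\in C_b^4$, $\alpha_i\in(0,1)$ is a history weight, and $\hat c_i$ is a clipped scalar estimate. The remainders are for fixed $D$.

### 2.3 Regularity and covariance products

The following assumption is in force throughout.

**Assumption A.** For a known $L\ge1$, we have $J(x,t)\preceq LI$ for all $x$ and $0\le t<1$, and $\Sigma\succeq\gamma I$ with $\gamma=1/(8L^2)$.

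The Lipschitz hypothesis of [1] implies both conditions (Appendix A). We impose no bounds on higher derivatives and no log-concavity. The letter $K$ denotes constants that depend only on $L$.

**Lemma 2.1 (Conditional covariance).** *Let $\Gamma=26L^2$ and $0\le t<1$.*

*(a) We have $C(x,t)\preceq\Gamma I$. Given $x_t=x$, the vector $u-v(x,t)$ is $\Gamma$-sub-Gaussian.*

*(b) Once $v(x,t)$ is known, one further evaluation of $v$ gives $C(x,t)w$ to any prescribed accuracy, for any vector $w$.*

We call the exact operation $w\mapsto C(x,t)w$ a *covariance product*. For $t>0$ it is equivalent to a Jacobian–vector product, by (1). We use exact products to describe the constructions. The sampler of Theorem 3.6 needs only values of $v$.

## 3 Method

We first construct noise with an exactly prescribed covariance and use it to correct one step. We then correct a complete trajectory by a reflection. Finally, we state the guarantees for the output and their limit.

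### 3.1 Exact restoration of the covariance deficit

Approximating a matrix square root by a fixed polynomial leaves an error. We instead write the matrix as an infinite sum of squares of polynomials and sample one term. The logistic map $f(s)=4s(1-s)$ preserves $[0,1]$ and satisfies $s=s^2+f(s)/4$. Iterating this relation gives

$$\boxed{\,s=\sum_{j\ge0}4^{-j}f^{\circ j}(s)^2,\qquad 0\le s\le1.\,}\tag{4}$$

This is a polynomial analogue of the classical Takagi-type expansion of the parabola, used for example by Yarotsky [15].

**Lemma 3.1 (Noise with exact covariance).** *Let $g\sim\mathcal N(0,I)$.*

*(a) Let $0\preceq H\preceq\Gamma I$. Draw $j\ge0$ independently with probability $\frac34 4^{-j}$, and set*

$$w=\sqrt{4\Gamma/3}\;f^{\circ j}(H/\Gamma)\,g .$$

*Then $w$ is symmetric, is $\frac43\Gamma$-sub-Gaussian, and has covariance $H$. It takes $3/2$ products with $H$ on average.*

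*(b) Let $aI\preceq H\preceq a'I$ with $0<a<a'$. There is a symmetric $ca'$-sub-Gaussian vector with covariance $H$ whose product count has a geometric tail. The constant $c$ and the law of the count depend only on $a'/a$.*

Fix $0<\rho\le1$. Let $\chi$ be an independent Bernoulli variable with mean $\rho$, and take $w$ from part (a) with $H=C(x,t)$. The corrected step is

$$x'=x+hv(x,t)+h\rho^{-1/2}\chi\,w .\tag{5}$$

It uses $3\rho/2$ covariance products on average.

**Proposition 3.2 (Exact local correction).** *Let $0\le t<t+h\le1$, and apply (5) to $x=x_t\sim p_t$. Then*

$$\mathbb Ex'=\mathbb Ex_{t+h},\qquad \operatorname{Cov}(x')=\operatorname{Cov}(x_{t+h}).$$

*Suppose that $\varphi\in C^4$ depends only on an orthogonal projection of rank $k\le D$, and that its third and fourth derivatives have operator norms at most $M_3$ and $M_4$. Then*

$$|\mathbb E\varphi(x')-\mathbb E\varphi(x_{t+h})|\le\frac23M_3(\Gamma k)^{3/2}h^3+\frac{M_4(\Gamma k)^2h^4}{6\rho}.\tag{6}$$

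The choice $\rho=h$ keeps the weak error at order $h^3$. The activation probabilities then sum to one over the trajectory.

**Corollary 3.3 (Removal of the leading errors).** *Assume the regularity conditions of [1, Theorem 3.2], recalled in Appendix B. Start from the Gaussian prior and take $N$ steps of (5) with $\rho=h_i$, computing products by Lemma 2.1(b). The run uses $N+3/2$ velocity evaluations on average, and the left sides of (2) and (3) are $O(h^3)$ at every step.*

A grid with two fewer steps therefore achieves this within the evaluation budget of SADrift, on average.

### 3.2 Reflection of the terminal sample

Proposition 3.2 does not give exactness after several steps, because the second input no longer has law $p_t$. We now correct the accumulated error directly.

Let $F$ be the map from initial noise to output given by $N$ uniform Euler steps. By (1), every step has a Jacobian satisfying $0\preceq I+hJ\preceq(1+hL)I$. Hence $F$ is $e^L$-Lipschitz. For an integer $n\ge1$ and independent standard Gaussians $z_0,\dots,z_n$, put

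$$\xi=F(z_0)-\frac1n\sum_{j=1}^nF(z_j),\qquad S=\operatorname{Cov}(\xi).\tag{7}$$

This vector is centered. Let $w$ be an independent centered vector with covariance $\Sigma$, and write $R_*=(S+\Sigma)^{-1}$. Expanding the covariance gives

$$\operatorname{Cov}\big(2\Sigma R_*(\xi+w)-w\big)=4\Sigma R_*\Sigma-4\Sigma R_*\Sigma+\Sigma=\Sigma .\tag{8}$$

This is the reflection underlying Adler's overrelaxation [16]: it reflects $w$ through its best linear prediction from $\xi+w$. When $S=\Sigma$, it returns $\xi$ unchanged.

The matrix $S$ is unknown, and an empirical covariance needs $D$ samples even to have full rank. We use a full-rank estimator based on the Gaussian covariance representation [17]. Let $m=1+\lceil4e^{2L}/\gamma\rceil$. Draw $s$ uniformly from $[0,1]$ and fresh standard Gaussians $g,g_1,\dots,g_m$. Define

$$G_a=\nabla F(\sqrt s\,g+\sqrt{1-s}\,g_a),\qquad B=\Sigma+\frac{1+1/n}{m(m-1)}\sum_{a\ne a'}G_aG_{a'}^\top .\tag{9}$$

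We invert its mean by a stochastic Neumann series, as in [18], with a random length. Put $b=\Gamma+2e^{2L}$ and $q=1-\gamma/(2b)$. Draw $\nu\ge0$ with probability $(1-q)q^\nu$ and independent copies $B_l$ of $B$. Set

$$R=\frac2\gamma\,q^{-\nu}\prod_{l=1}^{\nu}(I-B_l/b).\tag{10}$$

These matrices are only ever applied to vectors.

**Lemma 3.4 (A bounded unbiased inverse).** *We have $\mathbb EB=S+\Sigma$ and $\mathbb ER=R_*$. On every draw, $\frac\gamma2I\preceq B\preceq bI$ and $\|R\|\le2/\gamma$.*

Replacing $R_*$ in (8) by an average of $n$ copies of $R$ adds covariance $\mathbb E\mathcal E/n$, where

$$\mathcal E=2\Sigma(R'-R'')B(R'-R'')^\top\Sigma,\qquad 0\preceq\mathcal E\preceq\beta I,\qquad\beta=32\Gamma^2b/\gamma^2 .\tag{11}$$

Here $R',R''$ are copies of $R$, and $R',R'',B$ are independent. We subtract this excess from a further injection of noise, a device also used in modified stochastic-gradient Langevin dynamics [19]. Since $\mathcal E$ is bounded on every draw, the subtraction needs no clipping.

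The same device, combined with the randomized telescoping of Rhee and Glynn [20], removes finite-difference bias.

**Lemma 3.5 (Exact moments from approximate computations).** *Let $Z=Z(\omega)$ be a random vector that can be computed to any prescribed Euclidean accuracy from its random inputs $\omega$. For every $\sigma>0$, five such computations yield a vector $Z^\sharp$ with*

$$\mathbb E[Z^\sharp\mid\omega]=Z,\qquad\operatorname{Cov}(Z^\sharp\mid\omega)=\sigma^2I .$$

*Given $\omega$, the difference $Z^\sharp-Z$ is $2\sigma^2$-sub-Gaussian.*

**Algorithm 1 (Sampling with exact covariance).** The inputs are $v,L,N,n$. Set $\sigma^2=\beta/n$ and $\eta=4\sigma^2/\gamma$. Each step uses fresh randomness.

1. Draw $\xi$ from (7), and draw $w$ with covariance $\Sigma$ by Lemma 3.1(b).
2. Let $\bar R$ be the average of $n$ independent copies of $R$. Set $y=2\Sigma\bar R(\xi+w)-w$.
3. Draw $\mathcal E$ from (11). By Lemma 3.1(b), draw $w'$ with conditional covariance $H=\eta\Sigma-\mathcal E/n-\sigma^2I$.
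4. Apply Lemma 3.5 to $Z=y+w'$, carrying out the products in steps 1–3 by Lemma 2.1(b).
5. Return $\hat x=v(0,0)+Z^\sharp/\sqrt{1+\eta}$.

### 3.3 Distributional effect of the correction

**Theorem 3.6 (Exact covariance at dimension-free cost).** *Under Assumption A, for all integers $D,N,n\ge1$, Algorithm 1 uses at most $KNn$ velocity evaluations on average, and*

$$\boxed{\,\mathbb E\hat x=\mu,\qquad\operatorname{Cov}(\hat x)=\Sigma .\,}\tag{12}$$

*The vector $\hat x-\mu$ is $K$-sub-Gaussian. With $\varepsilon_N=W_2(F(z_0),X)$,*

$$W_2(\hat x,X)\le K\big(\varepsilon_N+\sqrt{D/n}\big),\qquad\varepsilon_N\le K\sqrt{D/N}.\tag{13}$$

*For $0<\delta\le1/2$, a capped version uses at most $KN(n+\log^2(1/\delta))$ evaluations on every run. Its output $\hat x_\delta$ satisfies*

$$\|\mathbb E\hat x_\delta-\mu\|+\|\operatorname{Cov}(\hat x_\delta)-\Sigma\|\le\delta,\qquad W_2(\hat x_\delta,\hat x)\le\sqrt{\delta D}.\tag{14}$$

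Taking $N$ and $n$ of order $\varepsilon^{-2}$ gives the bound in the abstract.

The statements accompanying (12) matter. An exact covariance alone could be obtained cheaply by running an expensive routine with tiny probability and rescaling its output. That would destroy the tail bound and the Wasserstein accuracy, and it would not survive a cap on evaluations.

**Theorem 3.7 (Three moments, but not four).**

*(a) A modification of Algorithm 1 matches every moment of $X$ of degree at most three. It uses at most $KNn$ evaluations on average and satisfies (13).*

*(b) There are absolute constants $c>0$ and $D_0$ such that the following holds for $D\ge D_0$. Suppose an adaptive randomized algorithm with access to $v$ matches every moment of degree at most four whenever $X\sim\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq2I$. Then for some such $\Sigma$, it uses at least $c\log D$ evaluations on average.*

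The Gaussians in part (b) satisfy Assumption A with $L=4$. Appendices A–D contain the proofs.

## 4 Comparison with existing guarantees

| Method | Evaluations | Guarantee |
|---|---|---|
| SADrift [1] | $N$ | Local covariance error of order $h^2$ |
| Lanczos sampler [6] | $m$ extra products per step | Noise error $O(3^{-m})$ for small steps |
| Step (5) | $3\rho/2$ extra products per step, on average | Zero one-step covariance error from $p_t$ |
| Algorithm 1 | $K\varepsilon^{-4}$ on average | Exact terminal mean and covariance; $W_2\le\varepsilon\sqrt D$ |

Second-order ODE solvers also attain the local order in Corollary 3.3 under smoothness assumptions. Raising the order does not give (12) or (14), however. If a solver acts coordinatewise on identically distributed independent coordinates, any nonzero one-dimensional bias produces a mean error proportional to $\sqrt D$.

The guarantees in [11, 13, 14] concern total variation and are complementary to ours. Their evaluation bounds grow with $D$.

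## Conclusions

The covariance error of few-step FM can be removed exactly, both for one step and for the final sample, with an expected number of evaluations independent of dimension. The same holds for third moments and fails for fourth moments.

**Limitations.** The results concern the population field and exact arithmetic. The finite differences would amplify errors in a learned field, and we report no experiments. The constants in Theorem 3.6 are of size $e^{O(L)}$, and we do not claim that the exponent of $\varepsilon$ is optimal. We prove no dimension-free tail bound for the three-moment sampler.

## References

[1] Li, S., J. Xu, W. Chen, et al. Inference-time self-aligned drift for few-step flow matching. *NeurIPS*, 2026. arXiv:2612.11580.

[2] Lipman, Y., R. T. Q. Chen, H. Ben-Hamu, et al. Flow matching for generative modeling. *ICLR*, 2023.

[3] Liu, X., C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

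[4] Bao, F., C. Li, J. Zhu, B. Zhang. Analytic-DPM: An analytic estimate of the optimal reverse variance in diffusion probabilistic models. *ICLR*, 2022.

[5] Schioppa, A., T. Salimans. Covariance-aware sampling for diffusion models. arXiv:2605.13910.

[6] Akhtar, M. S., A. El Gadarri, V. F. Farias, A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.

[7] Cha, Y., Y. Park, S. Hong. Anisotropic stochasticity for inference-time scaling of flow models. arXiv:2612.01677.

[8] Yao, Z., D. Paulin. Training-free generative sampling via moment-matched score smoothing. arXiv:2605.14276.

[9] Lin, S., S. H. Lim, N. B. Erichson. AREX: Affine-residual exponential integrator for few-step sampling in flow matching. arXiv:2610.03483.

[10] ENCORE: Training-free few-step diffusion sampling with terminal moment correction. arXiv:2612.47778.

[11] Chen, F., S. Chen, S. Chewi, et al. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

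[12] Xun, Z., E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[13] Liu, J. Smoothed score queries and the complexity of sampling. arXiv:2605.27769.

[14] Becker, C., T. Kargin, K. Hassibi, et al. Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.

[15] Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[16] Adler, S. L. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D*, 23, 1981.

[17] Houdré, C., V. Pérez-Abreu, D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications*, 4, 1998.

[18] Agarwal, N., B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 18, 2017.

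[19] Vollmer, S. J., K. C. Zygalakis, Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*, 17, 2016.

[20] Rhee, C.-H., P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

[21] Brascamp, H. J., E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

[22] Chewi, S., J. de Dios Pont, J. Li, et al. Query lower bounds for log-concave sampling. *Journal of the ACM*, 2024.

## A Conditional covariance and its evaluation

We use two standard facts. A density with $-\nabla^2\log p\succeq cI$, $c>0$, has covariance at most $I/c$ [21]. If every exponential tilt of a law has covariance at most $sI$, then the centered law is $s$-sub-Gaussian. The second fact follows by integrating the Hessian of the log moment generating function twice.

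**The hypothesis of [1] implies Assumption A.** Suppose $\|J\|\le L$ everywhere. Then $L\ge1$, because $J(x,0)=-I$. At $t=1-1/(2L)$, (1) gives $C\succeq I/2$. Therefore

$$\Sigma\succeq\mathbb E\operatorname{Cov}(X\mid x_t)=(1-t)^2\,\mathbb EC\succeq I/(8L^2).$$

**Proof of Lemma 2.1(a).** For $t\ge1/(4L)$, (1) gives $C\preceq(1+L)I/t\preceq8L^2I$.

Put $t_*=1/(2L)$ and $\sigma_t=(1-t)/t$. By (1), the density of $Y_*=x_{t_*}/t_*=X+\sigma_{t_*}\epsilon$ has negative log-Hessian at least $t_*^2I/2=I/(8L^2)$. So $Y_*-\mu$ is $8L^2$-sub-Gaussian. Conditional Jensen's inequality gives the same for $X-\mu$, which settles $t=0$.

For $0<t<1/(4L)$, realize $Y=x_t/t$ by adding independent Gaussian noise to $Y_*$. Conditioning on $Y$ multiplies the density of $Y_*$ by a log-concave factor, so $\operatorname{Cov}(Y_*\mid Y)\preceq8L^2I$. With $\kappa=\sigma_{t_*}^2/\sigma_t^2\le1/4$, we also have

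$$Y_*=(1-\kappa)X+\kappa Y+g',$$

where $g'$ is Gaussian and independent of $(X,Y)$. Hence $\operatorname{Cov}(X\mid Y)\preceq(4/3)^2\,8L^2I$. Dividing by $(1-t)^2\ge9/16$ gives $C\preceq26L^2I$.

For $t>0$, the posterior of $X$ at $(x,t)$ is the data law reweighted by

$$\exp\Big(\frac{t\,x^\top X}{(1-t)^2}-\frac{t^2\|X\|^2}{2(1-t)^2}\Big).\tag{15}$$

Its exponential tilts are posteriors at the same time. Since $u=(X-x)/(1-t)$, the bound on $C(\cdot,t)$ gives the sub-Gaussian claim. □

**Proof of Lemma 2.1(b).** Let $\bar x=x+(1-t)v(x,t)$, and let $Y=X-\bar x$ under the posterior. Define

$$M(\theta,\tau)=\frac{\mathbb E[Ye^{\theta^\top Y-\tau\|Y\|^2/2}]}{\mathbb E[e^{\theta^\top Y-\tau\|Y\|^2/2}]} .\tag{16}$$

For $\tau>0$, choose $t'\in(t,1)$ and $x'$ so that

$$\frac{t'^2}{(1-t')^2}=\frac{t^2}{(1-t)^2}+\tau,\qquad\frac{t'x'}{(1-t')^2}=\frac{tx}{(1-t)^2}+\theta+\tau\bar x .$$

By (15), $M(\theta,\tau)=x'+(1-t')v(x',t')-\bar x$. This costs one evaluation.

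On $\|\theta\|\le1$ and $0\le\tau\le1$, the denominator of (16) is at least $e^{-D\Gamma/2}$ by Jensen's inequality. Derivatives of the numerator and denominator are bounded by moments $\mathbb E\|Y\|^je^{\|Y\|}$. By part (a), every derivative of $M$ therefore has a computable bound depending only on $\Gamma$, $D$ and its order. Now $M(0,0)=0$ and $\nabla_\theta M(0,0)=(1-t)^2C(x,t)$. For a unit vector $w$,

$$M(\delta w,\delta^2)/\delta=(1-t)^2C(x,t)w+O(\delta)$$

with a known constant. Rescale $w$ and choose $\delta$ small enough. The dimension affects $\delta$ but not the number of evaluations. □

## B Exact noise and the local correction

**Proof of Lemma 3.1.** For (a), apply (4) to the eigenvalues of $H/\Gamma$. This gives

$$\operatorname{Cov}(w)=\Gamma\sum_j4^{-j}f^{\circ j}(H/\Gamma)^2=H.$$

Given $j$, the vector $w$ is centered Gaussian with covariance at most $\frac43\Gamma I$. The polynomial $f^{\circ j}$ has degree $2^j$, so the mean product count is $\frac34\sum_j2^{-j}=\frac32$.

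For (b), put $\vartheta=(a'-a)/(a'+a)$. Each eigenvalue $s$ of $H/(a+a')$ satisfies $|1-2s|\le\vartheta<1$. Summing a geometric series gives

$$s=\sum_{j\ge-1}Q_j(s)^2,\qquad Q_{-1}(s)=s,\qquad Q_j(s)=2s(1-s)(1-2s)^j\quad(j\ge0).$$

On the spectrum, $Q_j^2\le c_j$, where $c_{-1}=1$ and $c_j=\vartheta^{2j}/4$ for $j\ge0$. Let $c_*=\sum_jc_j$. Draw $j$ with probability $c_j/c_*$ and return

$$\sqrt{(a+a')c_*/c_j}\;Q_j\big(H/(a+a')\big)g .$$

The covariance is $H$. Given $j$, the vector is centered Gaussian with covariance at most $2c_*a'I$, and it takes $j+2$ products. □

**Proof of Proposition 3.2.** Put $y=x_t+hv(x_t,t)$ and $\tilde u=u-v(x_t,t)$. Given $x_t$, both $x_{t+h}-y=h\tilde u$ and $x'-y$ are centered with covariance $h^2C(x_t,t)$. The two moment identities follow.

Let $P$ be the projection. A scalar $\Gamma$-sub-Gaussian variable has fourth moment at most $16\Gamma^2$. Thus $\mathbb E\|P\tilde u\|^4\le16\Gamma^2k^2$, and Cauchy–Schwarz gives $\mathbb E\|P\tilde u\|^3\le4(\Gamma k)^{3/2}$.

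Write $w=Qg$, where $Q^2\preceq\frac43\Gamma I$ and $\mathbb EQ^2\preceq\Gamma I$. Then

$$\mathbb E\|Pw\|^4\le3\,\mathbb E(\operatorname{tr}PQ^2P)^2\le4\Gamma^2k^2 .$$

Expand $\varphi(x_{t+h})$ about $y$ to second order and $\varphi(x')$ to third order. The terms through second order agree in expectation. The cubic term for $x'$ vanishes by symmetry. The remainders are at most $\frac16M_3h^3\mathbb E\|P\tilde u\|^3$ and $\frac1{24}M_4h^4\rho^{-1}\mathbb E\|Pw\|^4$, which proves (6). □

**Proof of Corollary 3.3.** We use the following conditions from [1]. The field is jointly $C^3$ and uniformly Lipschitz in the state, with derivatives of polynomial growth. The matrix $C$, the acceleration $a=\partial_tv+Jv$, and their first two state derivatives have polynomial growth uniformly in time. Composition with the ODE flow $\Phi_{s,t}$ preserves such bounds. Under these conditions, [1, Eqs. (14), (17)] give

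$$\mathbb E_{p_t}[a^\top\nabla\varphi-C:\nabla^2\varphi]=0\tag{17}$$

for $\varphi\in C_b^4$ and for polynomials of degree at most two. Constants in this proof may depend on $D$, as in [1].

Let $y_i=x_i+h_iv(x_i,t_i)$, and let $\zeta_i$ be the noise in (5) with exact products. Choose the finite-difference tolerances so that $\|x_{i+1}-y_i-\zeta_i\|\le h_i^3$. Given $x_i$, the noise is symmetric with covariance $h_i^2C_i$. Its absolute moment of order $r\ge2$ is $O(h_i^{1+r/2})$. Discrete Gronwall estimates then bound every moment of $x_i$ uniformly. Also,

$$x_i^+=y_i+\tfrac12h_i^2a(x_i,t_i)+O(h_i^3)$$

in every $L^r$.

Let $\psi$ and its first two derivatives have polynomial growth, and put $\psi_j=\psi\circ\Phi_{t_j,t_i}$. Then $\psi_j(x_j)=\psi_{j+1}(x_j^+)$. Both $\mathbb E\psi_{j+1}(x_j^+)$ and $\mathbb E\psi_{j+1}(x_{j+1})$ are within $O(h_j^2)$ of $\mathbb E\psi_{j+1}(y_j)$. Summing over $j<i$ yields

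$$\mathbb E\psi(x_i)=\mathbb E_{p_{t_i}}\psi+O(h).\tag{18}$$

Taylor expansion, using the vanishing third moment and the $O(h_i^3)$ fourth moment of $\zeta_i$, gives

$$\mathbb E\varphi(x_i^+)-\mathbb E\varphi(x_{i+1})=\tfrac12h_i^2\,\mathbb E\big[(a^\top\nabla\varphi-C:\nabla^2\varphi)(x_i,t_i)\big]+O(h_i^3).$$

The expectation on the right is $O(h)$ by (17) and (18). This proves the weak-error claim. Linear and quadratic $\varphi$ give the covariance claim. The mean number of additional evaluations is $\frac32\sum_ih_i=\frac32$. □

## C Analysis of the terminal correction

**Proof of Lemma 3.4.** The Gaussian covariance representation [17] states that a $C^1$ Lipschitz map satisfies

$$\operatorname{Cov}(F(z))=\int_0^1\mathbb E[\nabla F(z)\nabla F(z^{(s)})^\top]\,ds,$$

where $z,z^{(s)}$ are jointly Gaussian standard vectors with cross-covariance $sI$. For $a\ne a'$, the arguments of $G_a$ and $G_{a'}$ have this joint law given $s$. Hence $\mathbb EB=\Sigma+(1+1/n)\operatorname{Cov}(F(z))=\Sigma+S$.

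The upper bound on $B$ follows from $\|G_a\|\le e^L$. For the lower bound,

$$\sum_{a\ne a'}G_aG_{a'}^\top=\Big(\sum_aG_a\Big)\Big(\sum_aG_a\Big)^\top-\sum_aG_aG_a^\top\succeq-me^{2L}I .$$

So $B\succeq(\gamma-2e^{2L}/(m-1))I\succeq\frac\gamma2I$. It follows that $\|I-B/b\|\le q$, and thus $\|R\|\le2/\gamma$. By independence,

$$\mathbb ER=\frac1b\sum_{j\ge0}\Big(I-\frac{S+\Sigma}b\Big)^j=R_* .\qquad\square$$

**Proof of Lemma 3.5.** Condition on $\omega$. Let $Z_j$ approximate $Z$ within $4^{-j}\sigma/7$. Draw $j\ge1$ with probability $2^{-j}$, and put

$$\hat Z=Z_0+2^j(Z_j-Z_{j-1}).\tag{19}$$

Telescoping gives $\mathbb E\hat Z=Z$. Moreover, $\|\hat Z-Z\|\le(1+5\cdot2^{-j})\sigma/7\le\sigma/2$.

Take a conditionally independent copy $\hat Z'$, and set $V=\frac12(\hat Z-\hat Z')(\hat Z-\hat Z')^\top$. Then $V\preceq\sigma^2I/2$ and $\mathbb EV=\operatorname{Cov}(\hat Z)$. With a fresh standard Gaussian $g$, define

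$$Z^\sharp=\hat Z+(\sigma^2I-V)^{1/2}g .$$

This vector has the stated mean and covariance. By Hoeffding's lemma, $Z^\sharp-Z$ is $(\sigma^2/4+\sigma^2)$-sub-Gaussian. The two copies share $Z_0$, so five computations suffice. □

**Lemma C.1 (Euler error).** *We have $\varepsilon_N\le10Le^L\sqrt{(1+\Gamma)D/N}$.*

*Proof.* Translating the data by $\mu$ translates both the flow and the Euler iterates by $t\mu$. We may therefore assume $\mu=0$. Put $h=1/N$ and $\bar u=\|u\|_{L^2}\le\sqrt{(1+\Gamma)D}$.

For $s\le t<1$, the field $v(\cdot,s)$ is $L/(1-t)$-Lipschitz. By uniqueness for the continuity equation, the ODE solution $\phi_t$ started from the prior has law $p_t$. Its speed is at most $\bar u$ in $L^2$, so it extends to $t=1$ with the data law.

Let $s$ be a grid point with $s\le t\le s+h\le1-h$. Put $\kappa=Lh/(1-t)\le L$ and $r_t=\|u-v(x_t,t)\|_{L^2}\le\bar u$. Since $\|x_t-x_s\|_{L^2}\le h\bar u$, optimality of the conditional mean gives

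$$r_s\le\|u-v(x_s,t)\|_{L^2}\le r_t+\kappa\bar u,\qquad\|u-v(x_t,s)\|_{L^2}\le r_s+\kappa\bar u .$$

By orthogonality,

$$\|v(x_t,t)-v(x_t,s)\|_{L^2}^2\le(r_t+2\kappa\bar u)^2-r_t^2\le8L\kappa\bar u^2 .$$

The same bound holds with $\phi_t$ in place of $x_t$. Hence

$$\|v(\phi_t,t)-v(\phi_s,s)\|_{L^2}\le(\sqrt{8L\kappa}+\kappa)\bar u\le4L\bar u\sqrt{h/(1-t)} .$$

Integrating over $t$, the local errors before the last step sum to at most $8L\bar u\sqrt h$. The last step contributes at most $2h\bar u$. Subsequent Euler steps amplify each error by at most $e^L$. □

**Proof of Theorem 3.6.**

*The algorithm is well defined.* By Lemma 3.4, the bounds in (11) hold. Since $\gamma I\preceq\Sigma\preceq\Gamma I$, every draw satisfies

$$2\sigma^2I\preceq H\preceq(4\Gamma/\gamma)\sigma^2I.\tag{20}$$

Thus both uses of Lemma 3.1(b) have spectral ratios depending only on $L$.

Let $\omega$ collect all random inputs of steps 1–3. The Euler trajectories are computed exactly from values of $v$. By (1), $\nabla F$ is a product of symmetric factors $(1-\frac h{1-t})I+\frac{ht}{1-t}C$, and its transpose is the reversed product. Given $\omega$, the vector $Z$ is therefore obtained by finitely many sums, known scalings, and covariance products of norm at most $\Gamma$. Errors in these products are amplified by a known finite factor. Lemma 2.1(b) then computes $Z$ to any accuracy with one evaluation per product, so Lemma 3.5 applies.

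*Mean and covariance.* The variables $\xi,w,\bar R$ are independent, and $\xi,w$ are centered. Hence $\mathbb Ey=0$. Put

$$V=\mathbb E[(R-R_*)(S+\Sigma)(R-R_*)^\top].$$

Independence gives

$$\mathbb E[\bar R(S+\Sigma)\bar R^\top]=R_*+V/n,\qquad\mathbb E\mathcal E=4\Sigma V\Sigma .\tag{21}$$

Expanding as in (8), we obtain $\operatorname{Cov}(y)=\Sigma+\mathbb E\mathcal E/n$. The vector $w'$ is centered and independent of $y$. By Lemma 3.5, $Z^\sharp$ is centered and

$$\operatorname{Cov}(Z^\sharp)=\Big(\Sigma+\frac{\mathbb E\mathcal E}n\Big)+\Big(\eta\Sigma-\frac{\mathbb E\mathcal E}n-\sigma^2I\Big)+\sigma^2I=(1+\eta)\Sigma .$$

This proves (12).

*Tails.* Gaussian concentration shows that $\xi$ is $2e^{2L}$-sub-Gaussian. Given $\bar R$, the vector

$$y=2\Sigma\bar R\,\xi+(2\Sigma\bar R-I)w$$

is a sum of independent $K$-sub-Gaussian vectors, because $\|\bar R\|\le2/\gamma$. Lemmas 3.1(b) and 3.5 control $w'$ and $Z^\sharp-Z$, since $\sigma^2\le\beta$. So $\hat x-\mu$ is $K$-sub-Gaussian.

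*Wasserstein error.* Couple $X$ optimally with $F(z_0)$, and put $\tilde X=X-\mu$. Centering does not increase $L^2$ distance, so

$$\|\xi-\tilde X\|_{L^2}\le\varepsilon':=\varepsilon_N+e^L\sqrt{D/n}.$$

Cauchy–Schwarz, applied to each row, gives $\|\mathbb E[YY'^\top]\|_F\le\|Y\|_{L^2}\|\mathbb E[Y'Y'^\top]\|^{1/2}$ for any square-integrable vectors $Y,Y'$. Apply this to

$$\Delta:=\Sigma-S=\mathbb E[(\tilde X-\xi)\tilde X^\top]+\mathbb E[\xi(\tilde X-\xi)^\top].$$

We obtain $\|\Delta\|_F\le(\sqrt\Gamma+\sqrt2e^L)\varepsilon'$. Now $y-\xi=(2\Sigma\bar R-I)(\xi+w)$ and $2\Sigma R_*-I=\Delta R_*$. By (21),

$$\mathbb E\|y-\xi\|^2=\operatorname{tr}(\Delta R_*\Delta)+\frac{\operatorname{tr}\mathbb E\mathcal E}n\le\frac{\|\Delta\|_F^2}\gamma+\frac{\beta D}n .$$

The vector $Z^\sharp-y$ is centered with covariance at most $\eta\Sigma$. Also $1-(1+\eta)^{-1/2}\le\sqrt\eta$. Therefore

$$\|\hat x-X\|_{L^2}\le\varepsilon'+\|y-\xi\|_{L^2}+2\sqrt{\eta\Gamma D}.$$

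Since $\eta\le K/n$, this and Lemma C.1 prove (13).

*Cost.* Constructing a copy of $B$, or applying it to a vector, takes at most $KN$ evaluations. Let $\nu_1,\dots,\nu_n,\nu',\nu''$ be the lengths in (10) for the copies of $R$. Let $k,k'$ be the product counts for $w,w'$. Including the five computations of Lemma 3.5, the total cost is at most

$$KN\Big(n+\sum_{j=1}^n\nu_j+k+k'(1+\nu'+\nu'')\Big).\tag{22}$$

These integers are independent and have geometric tails depending only on $L$. The mean of (22) is at most $KNn$.

*The capped version.* For $\ell\ge1$, Chernoff's inequality and a union bound show that (22) is at most $KN(n+\ell^2)$ outside an event $\mathcal B$ of probability at most $5e^{-\ell}$. Draw the integers first, and return $\mu$ on $\mathcal B$.

For every unit vector $\theta$, the sub-Gaussian bound and Cauchy–Schwarz give

$$\mathbb E\big[|\theta^\top(\hat x-\mu)|^j\mathbf 1_{\mathcal B}\big]\le Ke^{-\ell/2},\qquad j=1,2 .$$

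These estimates bound the changes in the mean and, in operator norm, the covariance. Summing the case $j=2$ over an orthonormal basis gives $\mathbb E\|\hat x_\delta-\hat x\|^2\le KDe^{-\ell/2}$. Taking $\ell$ to be a sufficiently large multiple of $\log(1/\delta)$ proves (14). □

## D Higher moments

**Proof of Theorem 3.7(a).** Replace $H$ by $H-\sigma^2I$ in Algorithm 1, which (20) permits. The preceding proof gives a sub-Gaussian output $\tilde x$ with mean $\mu$ and covariance $\Sigma-s^2I$, where $s^2=\sigma^2/(1+\eta)$. Its cost and Wasserstein bounds are unchanged. Put

$$T=\mathbb E(X-\mu)^{\otimes3}-\mathbb E(\tilde x-\mu)^{\otimes3}.$$

The first tensor is $\nabla_\theta^2M(0,0)$ for the function (16) at $t=0$. Second differences with spacing $\delta$ and $\tau=\delta^3$ approximate it with known error $O(\delta)$, using $O(D^2)$ evaluations. Formula (19) turns these approximations into a bounded unbiased estimator. An independent copy of $\tilde x$ estimates the second tensor without bias. We obtain an integrable symmetric tensor $\hat T$ with mean $T$. Its expected cost has a known bound $c_D\ge1$.

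Set $\rho=1/c_D$. By polarization, there are unit vectors $e_1,\dots,e_r$ whose cubes form a basis of the symmetric three-tensors. Put $\varsigma^2=s^2/(\rho r)$. Define $Y$, independently of $\tilde x$, as follows. With probability $1-\rho$, set $Y=0$. Otherwise compute

$$\hat T/\rho=\sum_lc_l\,e_l^{\otimes3}.$$

Choose $a_l,b_l>0$ with $a_lb_l=\varsigma^2$ and $a_l-b_l=c_l/\varsigma^2$. Draw conditionally independent centered variables $\zeta_l\in\{a_l,-b_l\}$. Each has variance $\varsigma^2$, third moment $c_l$, and third absolute moment at most $|c_l|+\varsigma^3$. Set $Y=\sum_l\zeta_le_l+g'$, where $g'$ is an independent centered Gaussian with covariance $\varsigma^2(rI-\sum_le_le_l^\top)\succeq0$.

Then $Y$ is centered and has finite third absolute moment, covariance $s^2I$, and third moment $T$. Central moments of degrees two and three add under independent sums. So $\tilde x+Y$ matches all moments of $X$ through degree three. The additional expected cost is at most one, and $\|Y\|_{L^2}=s\sqrt D\le K\sqrt{D/n}$. □

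For the lower bound, we combine a rotational reduction of the kind used for matrix–vector queries in [22] with the rational-function description of Gaussian samplers in [13, 14].

**Lemma D.1 (Form of an adaptive output).** *Fix a diagonal $\Sigma_0\succ0$ and an integer $k$ with $2k+1\le D$. Run an algorithm on $\mathcal N(0,U^\top\Sigma_0U)$, where $U$ is Haar orthogonal. Jointly with the run, one can construct independent standard Gaussians $g_1,\dots,g_{k+1}$ such that, whenever the algorithm stops within $k$ evaluations,*

$$U\hat x=Q(\Sigma_0)^{-1}\sum_{j=1}^{k+1}P_j(\Sigma_0)g_j,\qquad Q(\lambda)=\prod_{l=1}^k(\alpha_l\lambda+1-\alpha_l).\tag{23}$$

*Here the real polynomials $P_j$ have degree at most $k$, and $\alpha_l\in[0,1]$. Both may depend on the whole run.*

*Proof.* Condition on the algorithm's random seed. Pad or truncate the run to $k$ queries followed by one more point, which is the output if the algorithm has stopped. A query $(x,t)$ returns $U^\top r_t(\Sigma_0)Ux$, where

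$$r_t(\lambda)=\frac{t\lambda-(1-t)}{t^2\lambda+(1-t)^2}.$$

Up to a constant, the denominator has the form $\alpha\lambda+1-\alpha$ with $\alpha\in[0,1]$.

Let $V$ be the span of the query points and answers so far, and expose $U$ only on $V$. We maintain the following invariant: given everything exposed, $U$ restricts to a uniformly random isometry from $V^\perp$ onto $(UV)^\perp$. By invariance of Haar measure, exposing the image or preimage of an already determined vector preserves this property.

The $j$th point $x$ is determined by the exposed information. If it has a component outside $V$, with unit direction $e$, then $Ue$ is uniform on the unit sphere of $(UV)^\perp$. Realize $Ue$ as the normalized projection of a fresh $g_j$ onto that space. Otherwise draw $g_j$ and leave it unused. In both cases $Ux\in UV+\mathbb Rg_j$.

The vector $r_t(\Sigma_0)Ux$ is now determined, and the answer exposes its preimage. This preserves the invariant and adds that vector to $UV$. Each query thus contributes one factor to a common denominator and raises the numerator degrees by at most one. Induction gives (23). □

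**Proof of Theorem 3.7(b).** Let $k=\lfloor(\log D)/60\rfloor$, $m=2k+1$ and $\delta=D^{-1/4}$, with $D$ large. Suppose that the expected cost is at most $k/2$ for every admissible $\Sigma$.

Give $\Sigma_0$ the eigenvalues $\lambda_a=1+a/m$ for $0\le a\le m$. Let the corresponding eigenprojections $\Pi_a$ have ranks $d_a\ge\lfloor D/(m+1)\rfloor$. Apply Lemma D.1. By Markov's inequality, (23) holds with probability at least $1/2$.

Define

$$Y_a=\|\Pi_aU\hat x\|^2/d_a,\qquad A_a=(g_j^\top\Pi_ag_l/d_a)_{j,l\le k+1}.$$

For fixed $U$, the quantity $(Y_a-\lambda_a)^2$ is a polynomial of degree four in $\hat x$. Moment matching, and a direct Gaussian computation for $A_a$, give

$$\mathbb E(Y_a-\lambda_a)^2=\frac{2\lambda_a^2}{d_a},\qquad\mathbb E\|A_a-I\|_F^2=\frac{(k+1)(k+2)}{d_a}.$$

Outside an event of probability $O(k^4/\sqrt D)$, we therefore have $|Y_a-\lambda_a|\le\delta$ and $\|A_a-I\|\le\delta$ for all $a$. Fix an outcome on which these bounds and (23) all hold.

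Put $s_a=\sum_jP_j(\lambda_a)^2/Q(\lambda_a)^2$. By (23), $|Y_a-s_a|\le\delta s_a$. For $\delta\le1/4$, this gives $s_a\le3$ and $|s_a-\lambda_a|\le4\delta$. Since $1\le Q\le2^k$ on $[1,2]$, the polynomial

$$\Psi(\lambda)=\sum_jP_j(\lambda)^2-\lambda Q(\lambda)^2$$

has degree at most $m$ and satisfies $|\Psi(\lambda_a)|\le4^{k+1}\delta$ for every $a$.

Consider $m+1$ nodes with spacing $1/m$, and a point within distance $4$ of all of them. At that point, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{a=0}^m\frac{(4m)^m}{a!\,(m-a)!}=\frac{(8m)^m}{m!}\le(8e)^m .$$

On $[-2,-1]$, the sign of $\lambda$ and this interpolation bound give

$$Q^2\le\Psi\le(8e)^m4^{k+1}\delta .$$

Now interpolate $Q^2$ from equally spaced nodes in $[-2,-1]$ to the point $1$. We obtain

$$1=Q(1)^2\le(8e)^{2m}4^{k+1}\delta\le e^{14(k+1)}D^{-1/4}\le e^{14}D^{-1/60}.$$

This is false for large $D$. Hence some admissible $\Sigma$ requires more than $k/2$ evaluations on average. □
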